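\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,mathrsfs}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Zz}{\mathcal{Z}}
\newcommand{\Ee}{\mathcal{E}}
\newcommand{\Ff}{\mathcal{F}}
\newcommand{\Gg}{\mathcal{G}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\Dd}{\mathscr{D}}
\newcommand{\Ham}{\mathcal{H}}
\newcommand{\UU}{\mathcal{U}}

\begin{document}

\title[A necessary and sufficient maximum principle]{A necessary and sufficient maximum principle for non-Markovian semi-martingales with two-sided jumps of infinite variation}
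\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove a maximum principle that characterizes global optimality without any concavity. The state is a $d$-dimensional semi-martingale with bounded, smooth, random and path dependent coefficients. The control acts on the drift and on the size of jumps of finite activity. The new ingredient is a condition on the non-anticipating stochastic derivative of the total reward, which holds at every optimal control. Together with the maximum condition it implies optimality, provided that the uncontrolled jumps have infinite variation in every half-space and can approximate the controlled ones, in both cases uniformly.

The new condition cannot be dropped. For drift control with additive, symmetric, pure jump L\'evy noise of finite fourth moment, the principle is sufficient for all such problems exactly when the noise has infinite variation in every direction. We apply the results to non-concave utility maximization with default risk.
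\end{abstract}

\maketitle

\section{Introduction}

A maximum principle tests a control by looking only at the system which that control produces. The usual test works in one direction: an optimal control passes it, but without concavity a control that passes need not be optimal. Here we strengthen the test so that it becomes exact for a large class of non-Markovian systems with jumps.

We maximize
\begin{equation}\label{eq:J}
J(u)=\E[\xi^u],\qquad \xi^u=\int_0^T f_t(u_t,X)\,dt+g(X),
\end{equation}
over predictable controls with values in a separable metric space $\UU$. The state $X=X^u$ in $\RR^d$ solves
\begin{equation}\label{eq:X}
\begin{split}
X_t=x_0&+\int_0^t b_s(u_s,X)\,ds+\int_0^t\sigma_s(X)\,dW_s\\
&+\int_0^t\!\int_{\Zz_1}\phi_s(z,X)\,\mu(ds,dz)+\int_0^t\!\int_{\Zz_2}\gamma_s(z,u_s,X)\,\pi(ds,dz).
\end{split}
\end{equation}
Here $\pi$ is a Poisson random measure with intensity $dt\,\nu(dz)$, $\mu$ is its compensated version, and $\nu(\Zz_2)<\infty$. The coefficients are bounded and smooth. They may depend on the past of $X$ and on a general random environment independent of $\pi$, so doubly stochastic noises are included. The Brownian term may vanish, and no martingale representation is assumed.

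Sjursen \cite{S} used the non-anticipating stochastic derivative $\Dd$ of \cite{DN,DNE} to describe the critical points of problems of this type, with $L_2$ conditions in place of the Malliavin differentiability of \cite{MOZ}. He notes that a critical point, or even a local maximum, may fail to be optimal, and he obtains optimality in a concave portfolio problem. In \cite{S} the operator $\Dd$ acts on the adjoint process, that is, on a derivative of the reward. We find that the information needed for global optimality lies in $\Dd\xi^u$, the non-anticipating derivative of the reward itself.

The result is easiest to state when only the drift is controlled. Let $p$ be the usual adjoint process, and suppose that
\begin{equation}\label{eq:rough}
\int_{\Zz_1}\big(e\cdot\phi_t(z,x)\big)^+\,\nu(dz)=\infty\quad\text{for every unit vector }e,
\end{equation}
uniformly in the sense of Assumption \ref{ass:noise}. Then \emph{$u$ is optimal if and only if, for some constant $C$ and almost everywhere,}
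\begin{gather}
u_t\ \text{ maximizes }\ v\mapsto f_t(v,X)+p_t\cdot b_t(v,X),\label{eq:intro1}\\
\Dd_{t,z}\xi^u\ \ge\ p_t\cdot\phi_t(z,X)-C|\phi_t(z,X)|^2.\label{eq:intro2}
\end{gather}
Inequality \eqref{eq:intro2} is necessary because a controller who sees a jump is free to ignore it. For sufficiency we imitate any competing drift by \emph{deleting} a small proportion of the jumps. By \eqref{eq:rough} there are enough jumps to delete, and to bound the effect of deleting them we need only a lower bound on $\Dd\xi^u$.

Theorem \ref{thm:main} also covers controlled jump sizes, when the uncontrolled jumps can approximate them. The value of a jump of any size is then read off from $\Dd\xi^u$. For drift control we obtain three further results.
\begin{itemize}
\item Let $\UU$ be open and convex, with coefficients smooth in the control. Under the same condition on the noise, a control with bounded Malliavin derivative is optimal as soon as it satisfies \eqref{eq:intro1} (Corollary \ref{cor:malliavin}).
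\item The principle extends to partial information, if the jump noise is observed and the control enters the equation in the same way as that noise (Proposition \ref{prop:partial}).
\item Condition \eqref{eq:intro2} cannot be dropped. For additive L\'evy noise of finite variation in some direction, \eqref{eq:intro1}--\eqref{eq:intro2} are not sufficient (Section \ref{sec:remarks}).
\end{itemize}

\begin{remark}
We indicate why the familiar methods do not give this result. The sufficient maximum principles of \cite{FOS,DNS} assume concavity. For controlled jumps of finite activity, Ma, Meng and Tang \cite{MMT} recently proved a general necessary principle with a nonlocal Hamiltonian, correcting \cite{TL}. Their sufficient condition \cite[Corollary 7.2]{MMT} requires the same control value to satisfy the maximum condition at every state, and not only at the current one. For smooth feedback controls of Markov diffusions, criticality leads to the HJB stationarity conditions \cite{DH}, but our controls are neither smooth nor Markovian.

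The closest results are the martingale optimality conditions of Davis and Varaiya \cite{DV} and Boel and Varaiya \cite{BV}. They are also necessary and sufficient, and they also use the integrand of the reward martingale. They require the control to act by an absolutely continuous change of measure. In \eqref{eq:X} with $\sigma=0$, different drifts in general give mutually singular laws, and there is no Brownian integrand to play the role of $p$. Such families of laws are usually treated by second order BSDEs, which are posed under all the laws at once \cite{KPZ}. Our conditions involve a single law.
\end{remark}

Two ideas in the proof have precedents. Inequality \eqref{eq:intro2} is related to the fact that the adjoint process is a one-sided derivative of the value function \cite{Z}. Changing a drift by reweighting small jumps is familiar from the construction of martingale measures, see \cite{EJ}. We also note that infinite variation is the threshold for global regularity of the Burgers equation with regular nonlocal dissipation kernels \cite{DKSV}.

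We do not treat control of $\sigma$ or $\phi$, and we do not address the existence of optimal controls. Sufficiency is left open for noise whose infinite variation in some direction comes from jumps of one sign only.

Section \ref{sec:field} describes the noise and Section \ref{sec:problem} the optimization problem. The maximum principle is proved in Section \ref{sec:max}, and its conditions are examined in Section \ref{sec:remarks}. Section \ref{sec:default} contains the application to default risk.

\section{The martingale random field}\label{sec:field}

The \emph{environment} is a probability space $(\Omega^0,\Ee,\Prob^0)$ with a filtration $(\Ee_t)$ and an $(\Ee_t)$-Brownian motion $W$. We assume only that $\Ee$ is countably generated up to null sets.

Let $\Zz$ be a standard Borel space, split into disjoint Borel sets $\Zz_1$ and $\Zz_2$. Let $\nu$ be a $\sigma$-finite measure on $\Zz$ with $\nu(\Zz_2)<\infty$. Let $\Omega^1$ be the canonical space of a Poisson random measure $\pi$ on $(0,T]\times\Zz$ with intensity $dt\,\nu(dz)$. We work on $\Omega=\Omega^0\times\Omega^1$ with the product measure $\Prob$, and $\GG=(\Gg_t)$ is the usual augmentation of the filtration generated by $(\Ee_t)$ and $\pi$. Predictable processes are always taken in versions that are predictable before augmentation. We write $\E_t=\E[\,\cdot\,|\Gg_{t-}]$.

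The compensated measure $\mu=\pi-dt\,\nu$ is a martingale random field in the sense of \cite{DNE,S}. The \emph{non-anticipating derivative} of $\xi\in L_2$ is the unique square integrable predictable field $\Dd\xi$ such that
\begin{equation}\label{eq:duality}
\E\Big[\xi\int_0^T\!\!\int_\Zz\kappa_t(z)\,\mu(dt,dz)\Big]=\E\int_0^T\!\!\int_\Zz\kappa_t(z)\,\Dd_{t,z}\xi\ \nu(dz)\,dt
\end{equation}
for all square integrable predictable fields $\kappa$.

For a random variable or process $F$, let $F^{[t,z]}(\omega)=F(\omega+\delta_{(t,z)})$ be its value when the point $(t,z)$ is added to $\pi$. If $F$ is predictable, so is $F^{[t,z]}$, and the two agree on $[0,t]$. Mecke's formula \cite[Theorem 4.1]{LP} states that, for measurable $F\ge0$,
\begin{equation}\label{eq:mecke}
\E\int F(t,z)\,\pi(dt,dz)=\int_0^T\!\!\int_\Zz\E\big[F(t,z)^{[t,z]}\big]\,\nu(dz)\,dt .
\end{equation}
If $\nu(A)<\infty$, it follows that the image of $\Prob\otimes dt\otimes\nu|_A$ under addition of a point is absolutely continuous with respect to $\Prob$. So adding a point preserves null sets and convergence in measure. The next lemma is standard, compare \cite{P}.

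\begin{lemma}\label{lem:add}
If $\xi$ is bounded, then for almost every $(t,z)$
\begin{equation}\label{eq:clark}
\Dd_{t,z}\xi=\E_t\big[\xi^{[t,z]}-\xi\big].
\end{equation}
If $M=\int\alpha\,dW+\iint\kappa\,d\mu$ with square integrable predictable integrands, then for almost every $(t,z)$
\[
M^{[t,z]}=\int\alpha^{[t,z]}\,dW+\iint\kappa^{[t,z]}\,d\mu+\kappa_t(z)\ind_{[t,T]}.
\]
\end{lemma}

\begin{proof}
For the first claim, apply \eqref{eq:mecke} to the left side of \eqref{eq:duality}, with $\kappa$ bounded and supported in a set of finite $\nu$-measure. The second claim holds pathwise for simple integrands. In general, approximate the integrands by simple ones. The integrals converge uniformly in probability, and the squared distances of the integrands in $L_2(dt)$ and $L_2(dt\,\nu)$ tend to zero in probability. Both convergences survive the addition of a point, so the identity passes to the limit.
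\end{proof}

\section{Optimization problem}\label{sec:problem}

A \emph{control} is a predictable process with values in $\UU$. In the coefficients, $x$ denotes a c\`adl\`ag path $[0,T]\to\RR^d$, and $\|x\|$ is its supremum norm. The following assumption is in force throughout.

\begin{assumption}\label{ass:coef}
The coefficients $b_t(v,x)$, $\sigma_t(x)$, $\phi_t(z,x)$, $\gamma_t(z,v,x)$, $f_t(v,x)$ and $g(x)$ are jointly measurable and depend on $\omega$ only through $\omega^0$. All except $g$ are $(\Ee_t)$-predictable and depend only on the restriction of $x$ to $[0,t)$. The functions $b,\gamma,f$ are continuous in $v$.

There are a constant $C_0$ and a function $\ell>0$ with $\int_{\Zz_1}(\ell^2+\ell^4)\,d\nu<\infty$ such that each of $b$, $\sigma$, $\phi/\ell$, $\gamma$, $f$, $g$ is bounded by $C_0$ and has a Fr\'echet derivative $\partial$ in $x$ which is bounded by $C_0$ and $C_0$-Lipschitz in $x$.
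\end{assumption}

The letter $C$ denotes constants that depend only on these data, on $T$ and on $\nu(\Zz_2)$.

An \emph{input} is a c\`adl\`ag adapted process $I$. Let $X^{u,I}$ solve \eqref{eq:X} with $I_t$ added to the right side. Picard iteration gives a unique solution. Let $\xi^{u,I}$ be the reward \eqref{eq:J} of the pair $(u,X^{u,I})$. By Lemma \ref{lem:add} and uniqueness, for almost every $(t,z)$,
\begin{equation}\label{eq:addX}
(X^u)^{[t,z]}=X^{w,I}\quad\text{with}\quad w=u^{[t,z]},\quad I=j^u_t(z)\ind_{[t,T]}.
\end{equation}
Here $j^u_t(z)$ is the jump caused by the point $(t,z)$, namely $\phi_t(z,X^u)$ for $z\in\Zz_1$ and $\gamma_t(z,u_t,X^u)$ for $z\in\Zz_2$.

Fix a control $u$, and evaluate all derivatives at $(u,X^u)$. The \emph{first variation} $G^I$ solves
\begin{align*}
G_t^I=I_t&+\int_0^t\partial b_s[G^I]\,ds+\int_0^t\partial\sigma_s[G^I]\,dW_s\\
&+\int_0^t\!\int_{\Zz_1}\partial\phi_s(z)[G^I]\,\mu(ds,dz)+\int_0^t\!\int_{\Zz_2}\partial\gamma_s(z)[G^I]\,\pi(ds,dz).
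\end{align*}
Put $\Lambda(I)=\int_0^T\partial f_s[G^I]\,ds+\partial g[G^I]$. The \emph{adjoint process} of $u$ is the predictable process $p$ given by
\begin{equation}\label{eq:p}
p_t\cdot y=\E_t\big[\Lambda(y\ind_{[t,T]})\big],\qquad y\in\RR^d.
\end{equation}
Here and below we use jointly measurable versions of solutions that depend on a parameter \cite{SY}, and then take predictable projections.

\begin{lemma}\label{lem:est}\leavevmode
\begin{enumerate}
\item[(a)] Let $X,X'$ be c\`adl\`ag adapted processes whose increments on $[t,T]$ satisfy \eqref{eq:X} with the same control and with inputs $I,I'$ that vanish on $[0,t]$. For $q=2,4$,
\[
\E\big[\|X-X'\|^q\,\big|\,\Gg_t\big]\le C\sup_{s\le t}|X_s-X_s'|^q+C\,\E\big[\|I-I'\|^q\,\big|\,\Gg_t\big].
\]
\item[(b)] If $u^n\to u$ in $dt\otimes\Prob$-measure, then $\xi^{u^n,I}\to\xi^{u,I}$ in $L_1$.
\item[(c)] We have $|p|\le C$. Let $I=y\ind_{[t,T]}+\int_0^\cdot\beta_s\,ds$, where $y$ is bounded and $\Gg_{t-}$-measurable, and $\beta$ is bounded, predictable and zero on $[0,t]$. Then
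\[
\Big|\E_t\big[\xi^{u,I}-\xi^u\big]-p_t\cdot y-\E_t\int_t^Tp_s\cdot\beta_s\,ds\Big|\le C\,\E_t\big[\|I\|^4\big]^{1/2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from the Burkholder--Davis--Gundy and Kunita inequalities and Gronwall's lemma. For (b), the same argument bounds $\E\|X^{u^n,I}-X^{u,I}\|^2$ by the mean square changes of $b$ and $\gamma$ along $X^{u,I}$ when $u$ is replaced by $u^n$. These tend to zero by dominated convergence, as does the change of $f$.

The estimate in (a) also holds for the linear equation. Hence $\E_t|\Lambda(I)|\le C\,\E_t[\|I\|^2]^{1/2}$ for inputs vanishing before $t$, and $p$ is bounded. By Taylor's formula, $R=X^{u,I}-X^u-G^I$ solves the linear equation with additional integrands bounded at time $s$ by $C\sup_{r<s}|X^{u,I}_r-X^u_r|^2$, times $\ell(z)$ in the integral over $\Zz_1$. So $\E_t\|R\|^2\le C\,\E_t\|I\|^4$, and therefore
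\[
\E_t\big|\xi^{u,I}-\xi^u-\Lambda(I)\big|\le C\,\E_t\big[\|I\|^4\big]^{1/2}.
\]
It remains to show that $\E\Lambda(\int\beta\,ds)=\E\int p\cdot\beta\,ds$. The conditional form then follows on multiplying $\beta$ by indicators of events in $\Gg_{t-}$. By linearity and density, let $\beta=\alpha\ind_{(a,a']}$ with $\alpha$ bounded and $\Gg_a$-measurable. Divide $(a,a']$ into intervals of length $h$ and pick a point $s_i$ in each. The input $\sum_ih\alpha\ind_{[s_i,T]}$ is uniformly within $h|\alpha|$ of $\int\beta\,ds$, and $\E\Lambda$ takes the value $\sum_ih\,\E[p_{s_i}\cdot\alpha]$ on it. Average over the points $s_i$ and let $h\to0$.
\end{proof}

The next assumption is used only for sufficiency.

\begin{assumption}\label{ass:noise}\leavevmode
\begin{enumerate}
\item[(R)] For every $M$ there is a set $A\subseteq\Zz_1$ with $\nu(A)<\infty$ such that
\begin{equation}\label{eq:RM}
\int_A\big(e\cdot\phi_t(z,x)\big)^+\,\nu(dz)\ge M\quad\text{for all $\omega,t,x$ and all unit vectors $e$.}
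\end{equation}
\item[(S)] For every $\varepsilon>0$ there are a set $A\subseteq\Zz_1$ with $\nu(A)<\infty$ and a number $c>0$ such that, for all $\omega,t,v,x$ and all $z'\in\Zz_2$,
\[
\nu\big\{z\in A:\ |\phi_t(z,x)-\gamma_t(z',v,x)|<\varepsilon\big\}\ge c .
\]
\end{enumerate}
\end{assumption}

\begin{remark}\label{rem:levy}
Let $\Zz_1=\RR^d\setminus\{0\}$ and $\phi_t(z,x)=\Sigma_t(x)z$, where the matrix $\Sigma$ and its inverse are bounded. Then (R) holds if $\int(e\cdot z)^+\,\nu(dz)=\infty$ for every unit vector $e$. Indeed, the open sets $\{e:\int_{|z|>1/n}(e\cdot z)^+\,d\nu>M\}$ increase with $n$ and cover the compact unit sphere. Also by compactness, (S) holds if $\nu$ has full support in $\RR^d$. No density is needed. A stochastic intensity $\lambda_t\in[c^{-1},c]$, predictable in the environment, is obtained by adding a mark $a\in[0,c]$ and multiplying $\phi$ by $\ind_{\{a\le\lambda_t\}}$.
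\end{remark}

\section{Maximum principle}\label{sec:max}

Fix a control $u$ and write $X=X^u$, $\xi=\xi^u$ and $j=j^u$. Given a predictable process $p$ in $\RR^d$ and a real predictable field $K_t(y)$, $y\in\RR^d$, define the Hamiltonian
\begin{equation}\label{eq:Ham}
\Ham_t(v)=f_t(v,X)+p_t\cdot b_t(v,X)+\int_{\Zz_2}K_t\big(\gamma_t(z,v,X)\big)\,\nu(dz).
\end{equation}
The following conditions are to hold $dt\otimes\Prob$-almost everywhere, with a deterministic constant $B$.
\begin{enumerate}
\item[(M1)] $\displaystyle\int_{\Zz_1}\big(\Dd_{t,z}\xi-p_t\cdot\phi_t(z,X)\big)^-\,\nu(dz)\le B$.
\item[(M2)] $K_t$ is $B$-Lipschitz, and $\Dd_{t,z}\xi=K_t(j_t(z))$ for $\nu$-almost every $z\in\Zz$.
\item[(M3)] $\Ham_t(v)\le\Ham_t(u_t)$ for all $v\in\UU$.
\end{enumerate}
Under (S), condition (M2) determines $K$ at all the points that occur in \eqref{eq:Ham}. With $p$ the adjoint process, the three conditions therefore refer only to the system driven by $u$.

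\begin{theorem}\label{thm:main}
Let Assumption \ref{ass:coef} hold.
\begin{enumerate}
\item[(i)] If $u$ is optimal, then {\rm(M1)--(M3)} hold with the adjoint process \eqref{eq:p} and a field $K$ such that
\begin{equation}\label{eq:lower}
K_t(y)\ge p_t\cdot y-C|y|^2,\qquad y\in\RR^d.
\end{equation}
\item[(ii)] Let Assumption \ref{ass:noise} hold as well. If {\rm(M1)--(M3)} hold for some predictable $p$ and $K$, then $u$ is optimal. When $\Zz_2=\emptyset$, the field $K$ and the conditions {\rm(M2)} and {\rm(S)} are not needed.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of {\rm(i)}]
\emph{Step 1: the field $K$.} Let $\xi(t,y,v)$ be the reward obtained with the control $u$ on $[0,t]$, the control $v$ on $(t,T]$ and the input $y\ind_{[t,T]}$. Choose controls $v^1=u,v^2,v^3,\dots$ that are dense for convergence in measure, and put
\[
K^i_t(y)=\E_t\big[\xi(t,y,v^i)-\xi\big],\qquad K_t(y)=\sup_iK^i_t(y).
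\]
We first define these for rational $y$ and then extend by continuity, using Lemma \ref{lem:est}(a). The resulting fields are predictable, bounded by $C$ and $C$-Lipschitz in $y$. By approximation, the formula for $K^i$ also holds for bounded $\Gg_{t-}$-measurable $y$. Since $K\ge K^1$, Lemma \ref{lem:est}(c) gives \eqref{eq:lower}.

By Lemma \ref{lem:est}(b), $\E_t[\xi(t,y,v)-\xi]\le K_t(y)$ for every control $v$. Take $v=u^{[t,z]}$ and $y=j_t(z)$. Then \eqref{eq:clark} and \eqref{eq:addX} give
\begin{equation}\label{eq:upper}
\Dd_{t,z}\xi\le K_t(j_t(z))\quad\text{almost everywhere.}
\end{equation}

\emph{Step 2: resetting a control.} Let $\Gamma\subseteq\Omega\times(0,T]\times A$ be a predictable set, where $\nu(A)<\infty$. Let $(\tau,\zeta)$ be the first point of $\pi$ in $\Gamma$, with $\tau=\infty$ if there is none. The field $\ind_\Gamma(s,z)\ind_{\{s\le\tau\}}$ is predictable, so \eqref{eq:mecke} gives, for bounded $F$,
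\begin{equation}\label{eq:first}
\E\big[F\ind_{\{\tau<\infty\}}\big]=\E\int_0^T\!\!\int_\Zz\ind_\Gamma(s,z)\ind_{\{s\le\tau\}}F^{[s,z]}\,\nu(dz)\,ds.
\end{equation}
Given a control $w^0$ and a predictable index $i(s,z)$, define the \emph{reset control}
\[
w_s(\omega)=\begin{cases}w^0_s(\omega),&s\le\tau,\\ v^{i(\tau,\zeta)}_s(\omega-\delta_{(\tau,\zeta)}),&s>\tau.\end{cases}
\]
It is predictable, because the removed point is known at time $\tau$. On the event that $(s,z)\in\Gamma$ and $s\le\tau$, the control $w^{[s,z]}$ equals $w^0$ on $[0,s]$ and $v^{i(s,z)}$ afterwards.

\emph{Step 3: conditions {\rm(M1)} and {\rm(M2)}.} Take $w^0=u$ and a constant index $i$. Then $\xi^w=\xi$ on $\{\tau=\infty\}$. On the event just described, \eqref{eq:addX} gives $(\xi^w)^{[s,z]}=\xi(s,j_s(z),v^i)$. By \eqref{eq:first} and \eqref{eq:clark},
\begin{equation}\label{eq:reset}
0\ge J(w)-J(u)=\E\int_0^T\!\!\int_\Zz\ind_\Gamma\ind_{\{s\le\tau\}}\big(K^i_s(j_s(z))-\Dd_{s,z}\xi\big)\,\nu(dz)\,ds.
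\end{equation}
Choose $\Gamma=\{z\in A,\ K^i_s(j_s(z))>\Dd_{s,z}\xi\}$. Then $\ind_\Gamma\ind_{\{s\le\tau\}}=0$ almost everywhere. By \eqref{eq:first} with $F=1$ we get $\tau=\infty$ almost surely, so $\Gamma$ is null. As $i$ and $A$ are arbitrary, equality holds in \eqref{eq:upper}. This is (M2). By \eqref{eq:lower}, the integrand in (M1) is then at most $C\ell(z)^2$.

\emph{Step 4: condition {\rm(M3)}.} Let $v$ be a control and $(t,t+h]\subseteq(0,T]$. Let $w^0$ equal $v$ on this interval and $u$ elsewhere. Put $\Gamma=\Omega\times(t,t+h]\times\Zz_2$, and let $i(s,z)$ be the least index for which $K_s^i\ge K_s-h$ at the point $\gamma_s(z,v_s,X)$. Let $w$ be the reset control.

Let $\tilde X$ solve \eqref{eq:X} with $w^0$ in the drift and $u$ in the jumps, and put $\tilde\xi=\int_0^Tf_s(w^0_s,\tilde X)\,ds+g(\tilde X)$. Then $\tilde X=X^{u,I}$ for the input $I=\int(b_s(w^0_s,\tilde X)-b_s(u_s,\tilde X))\,ds$, and $\|I\|\le2C_0h$. By Lemma \ref{lem:est}, both $\|\tilde X-X\|$ and $\tilde\xi-\xi$ are $O(h)$ in $L_2$, and
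\begin{multline}\label{eq:nojump}
\E[\tilde\xi-\xi]=\E\int_t^{t+h}\Big(f_s(v_s,X)-f_s(u_s,X)\\
+p_s\cdot\big(b_s(v_s,X)-b_s(u_s,X)\big)\Big)ds+O(h^2).
\end{multline}
On $\{\tau=\infty\}$ we have $\xi^w=\tilde\xi$. Since $\Prob(\tau<\infty)\le Ch$, the quantity $\E[(\xi^w-\xi)\ind_{\{\tau=\infty\}}]$ differs from \eqref{eq:nojump} by $O(h^{3/2})$.

Now let $(s,z)\in\Gamma$. On $\{s\le\tau\}$, the process $(X^w)^{[s,z]}$ equals $\tilde X$ before time $s$, jumps by $\gamma_s(z,v_s,\tilde X)$, and then follows the control $v^{i(s,z)}$. By Lemma \ref{lem:est}(a), on this event $(\xi^w)^{[s,z]}$ differs from $\xi(s,\gamma_s(z,v_s,X),v^{i(s,z)})$ by $O(h)$ in $L_1$. From \eqref{eq:first}, \eqref{eq:clark} and (M2) we obtain
\begin{multline*}
\E\big[(\xi^w-\xi)\ind_{\{\tau<\infty\}}\big]\\
\ge\E\int_t^{t+h}\!\!\int_{\Zz_2}\Big(K_s(\gamma_s(z,v_s,X))-K_s(\gamma_s(z,u_s,X))\Big)\nu(dz)\,ds-Ch^2,
\end{multline*}
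where we removed the factor $\ind_{\{s\le\tau\}}$ at a cost of $O(h^2)$. Adding the two parts and using $J(w)\le J(u)$ gives
\[
\E\int_t^{t+h}\big(\Ham_s(v_s)-\Ham_s(u_s)\big)\,ds\le Ch^{3/2}.
\]
Sum over a partition of $(0,T]$ and let $h\to0$. It follows that $\E\int_0^T(\Ham_s(v_s)-\Ham_s(u_s))\,ds\le0$ for every control $v$. For $a\in\UU$, take $v=a$ on $\{\Ham_s(a)>\Ham_s(u_s)\}$ and $v=u$ elsewhere. This set must be null. Since $\UU$ is separable and $\Ham_s$ is continuous, (M3) follows.
\end{proof}

Part (ii) follows by letting $M\to\infty$ in the next estimate, which also applies to noise of finite variation.

\begin{proposition}\label{prop:bound}
Suppose that {\rm(S)} holds, and that \eqref{eq:RM} holds for one number $M\ge3C_0$ and one set $A\subseteq\Zz_1$ of finite measure. If $u$ satisfies {\rm(M1)--(M3)}, or only {\rm(M1)} and {\rm(M3)} when $\Zz_2=\emptyset$, then
\[
\sup_vJ(v)-J(u)\le C\Big(\frac1{\sqrt M}+\frac BM\Big).
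\]
\end{proposition}

\begin{proof}
By Lemma \ref{lem:est}(b) it is enough to consider a competitor $v$ that takes finitely many values and is constant on the intervals $(t_k,t_{k+1}]$ of a deterministic grid. Fix $\varepsilon>0$ and enlarge $A$ so that it also serves in (S). We shall keep the control $u$ and change the law of the noise, so that $X$ behaves almost as if it were controlled by $v$.

\emph{Step 1: the deletion rate.} Put $\bar\eta=3C_0/M\le1$. For $|\beta|\le2C_0$ consider
\[
\theta\longmapsto\bar\eta\int_A\log\big(1+e^{\theta\cdot\phi_t(z,X)}\big)\,\nu(dz)-\theta\cdot\beta,\qquad\theta\in\RR^d.
\]
By \eqref{eq:RM} this function is strictly convex and at least $C_0|\theta|$. Its unique minimizer $\theta$ depends measurably on the parameters. Take $\beta=b_t(u_t,X)-b_t(a,X)$ with $a\in\UU$, and set
\[
\eta_t(z;a)=\frac{\bar\eta\,\ind_A(z)}{1+e^{-\theta\cdot\phi_t(z,X)}}.
\]
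This field is predictable, $0\le\eta\le\bar\eta$, and the first order condition for $\theta$ reads
\begin{equation}\label{eq:eta}
\int_A\eta_t(z;a)\,\phi_t(z,X)\,\nu(dz)=b_t(u_t,X)-b_t(a,X).
\end{equation}
For $z'\in\Zz_2$, let $r_t(\cdot,z';a)$ be the indicator of $\{z\in A:|\phi_t(z,X)-\gamma_t(z',a,X)|<\varepsilon\}$ divided by the $\nu$-measure of this set. By (S), $r$ is bounded.

\emph{Step 2: a second noise.} Enlarge the space so that it carries three Poisson random measures, independent of each other and of the environment:
\begin{itemize}
\item $\Pi^1$ with marks $z\in\Zz$ and intensity $(1-\frac12\ind_A(z))\,\nu(dz)\,dt$;
\item $\Pi^2$ with marks $(z,z')\in A\times\Zz_2$ and intensity $\nu(dz)\,\nu(dz')\,dt/(2\nu(\Zz_2))$;
\item $\Pi^3$ with marks $(z,q)\in A\times[0,1]$ and intensity $\nu(dz)\,dq\,dt$.
\end{itemize}
We realize $\pi$ as the points of $\Pi^1$ together with the points $(t,z)$ for which $(t,z,z')\in\Pi^2$. If $\nu(\Zz_2)=0$, we omit $\Pi^2$ and take $\Pi^1=\pi$.

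Let $\pi^*$ consist of the points of $\Pi^1$ in $\Zz_1$, the points $(t,z')$ with $(t,z,z')\in\Pi^2$, and the points $(t,z)$ with $(t,z,q)\in\Pi^3$ and $q\le\eta_t(z;v_t^*)$. Here $v^*=v(\omega^0,\pi^*)$. This defines $\pi^*$ and $v^*$ by induction over the grid, because the value of $v^*$ on $(t_k,t_{k+1}]$ uses $\pi^*$ only up to time $t_k$. From now on $\eta$ and $r$ are evaluated at $a=v_t^*$.

\emph{Step 3: a change of measure.} Let $\Q\ll\Prob$ be the Girsanov transform \cite[Section III.3]{JS} that leaves the intensity of $\Pi^3$ unchanged and gives $\Pi^1$ and $\Pi^2$ the compensators
\[
(1-\eta_t(z))\ind_{\Zz_1}(z)\,\nu(dz)\,dt\qquad\text{and}\qquad r_t(z,z')\,\nu(dz)\,\nu(dz')\,dt.
\]
The relative changes of intensity are bounded and supported in sets of finite measure. So the density process $L$, which is their stochastic exponential, is a square integrable martingale. This remains true when the whole environment is revealed at time $0$.

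In that larger filtration the $\Q$-compensator of $\pi^*$ is $dt\,\nu(dz)$. Hence $\pi^*$ is a Poisson random measure independent of the environment under $\Q$ \cite[Theorem II.4.8]{JS}. Also $\Q=\Prob$ on $\Ee$. Thus $(\omega^0,\pi^*)$ has under $\Q$ the law that $(\omega^0,\pi)$ has under $\Prob$. Since $L$ is purely discontinuous, $W$ remains a Brownian motion in the filtration generated by $(\Ee_t)$ and the $\Pi^k$.

\emph{Step 4: the state under $\Q$.} Under $\Q$ the measure $\pi$ has no points in $\Zz_2$, and it agrees with $\pi^*$ on $\Zz_1\setminus A$. By \eqref{eq:eta}, $X$ therefore solves \eqref{eq:X} with the noise $\pi^*$, the control $v^*$ and the input
\begin{align*}
I_t={}&\int_0^t\!\!\int\big(\phi_s(z,X)-\gamma_s(z',v^*_s,X)\big)\,\Pi^2(ds,dz,dz')\\
&-\int_0^t\!\!\int\phi_s(z,X)\ind_{\{q\le\eta_s(z)\}}\,\big(\Pi^3(ds,dz,dq)-\nu(dz)\,dq\,ds\big).
\end{align*}
The first integral is a sum of $\pi^*((0,t]\times\Zz_2)$ terms, each of size at most $\varepsilon$. The second is a $\Q$-martingale with second moment at most $C\bar\eta$. So $\E_\Q\|I\|^2\le C(\varepsilon^2+\bar\eta)$. Without the input, the expected reward would be $J(v)$ by Step 3. Lemma \ref{lem:est}(a) gives
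\begin{equation}\label{eq:imitate}
J(v)\le\E_\Q\Big[\int_0^Tf_t(v_t^*,X)\,dt+g(X)\Big]+C\big(\varepsilon+\sqrt{\bar\eta}\big).
\end{equation}

\emph{Step 5: the reward under $\Q$.} The variable $\xi$ depends only on $(\omega^0,\pi)$. By \eqref{eq:clark} and independence, its non-anticipating derivative on the enlarged space is $\Dd_{t,z}\xi$ for both $\Pi^1$ and $\Pi^2$, and zero for $\Pi^3$. Apply \eqref{eq:duality} to the stochastic integral $L_T-1$. This gives $\E_\Q[\xi]-J(u)=\E_\Q\int_0^T\Theta_t\,dt$, where
\begin{align*}
\Theta_t={}&-\int_A\eta_t(z)\,\Dd_{t,z}\xi\ \nu(dz)\\
&+\int_{\Zz_2}\Big(\int_Ar_t(z,z')\,\Dd_{t,z}\xi\ \nu(dz)-\Dd_{t,z'}\xi\Big)\nu(dz').
\end{align*}
Conditions (M1)--(M3) also hold under $\Q$. Since $0\le\eta\le\bar\eta$, (M1) and \eqref{eq:eta} bound the first term by
\[
p_t\cdot\big(b_t(v_t^*,X)-b_t(u_t,X)\big)+B\bar\eta .
\]
By (M2), the second term is at most
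\[
\int_{\Zz_2}\Big(K_t(\gamma_t(z',v_t^*,X))-K_t(\gamma_t(z',u_t,X))+B\varepsilon\Big)\nu(dz').
\]
With (M3) we conclude that $\Theta_t\le f_t(u_t,X)-f_t(v_t^*,X)+B(\bar\eta+\varepsilon\nu(\Zz_2))$. Since $\xi=\int f_t(u_t,X)\,dt+g(X)$, this yields
\[
\E_\Q\Big[\int_0^Tf_t(v_t^*,X)\,dt+g(X)\Big]\le J(u)+TB\big(\bar\eta+\varepsilon\nu(\Zz_2)\big).
\]
Combine this with \eqref{eq:imitate} and let $\varepsilon\to0$.
\end{proof}

The Malliavin derivative with respect to $\pi$ is $D_{t,z}F=F^{[t,z]}-F$. For controls with a bounded derivative, (M1) follows from the maximum condition.

\begin{corollary}\label{cor:malliavin}
Let $\Zz_2=\emptyset$ and let {\rm(R)} hold. Let $\UU\subseteq\RR^n$ be open and convex, and let $b$ and $f$ have bounded derivatives in $v$ that are uniformly Lipschitz in $(v,x)$. Suppose that $u$ satisfies {\rm(M3)} with its adjoint process, and that for some deterministic $m\in L_2(\nu)$
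\[
\int_0^T|D_{t,z}u_s|^2\,ds\le m(z)^2\quad\text{almost everywhere.}
\]
Then $u$ is optimal.
\end{corollary}

\begin{proof}
Fix $(t,z)$ and write $u'=u^{[t,z]}$ and $X'=X^{[t,z]}$. By \eqref{eq:addX}, $X'=X^{u,I}$ with
\[
I=\phi_t(z,X)\ind_{[t,T]}+\int_0^\cdot\big(b_s(u'_s,X')-b_s(u_s,X')\big)\,ds,\qquad\|I\|\le C\big(\ell(z)+|m(z)|\big).
\]
Put $H_s(v,x)=f_s(v,x)+p_s\cdot b_s(v,x)$. By \eqref{eq:clark} and Lemma \ref{lem:est}(c),
\[
\Dd_{t,z}\xi=p_t\cdot\phi_t(z,X)+\E_t\int_t^T\big(H_s(u'_s,X')-H_s(u_s,X')\big)\,ds+O\big(\ell(z)^2+m(z)^2\big).
\]
Since $\UU$ is open, (M3) gives $\partial_vH_s(u_s,X)=0$. The integrand is therefore at most $C|u'_s-u_s|(|u_s'-u_s|+\|X'-X\|)$ in absolute value. By Lemma \ref{lem:est}(a), the middle term is also $O(\ell(z)^2+m(z)^2)$. So (M1) holds, and Theorem \ref{thm:main} applies.
\end{proof}

In particular, if $\Ham_t$ is concave in $v$, every critical point with this regularity is a global maximum. No concavity in the state is needed.

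We turn to partial information. Let $\FF=(\Ff_t)$ be generated by $\pi$ and an arbitrary subfiltration of $(\Ee_t)$. The state need not be $\FF$-adapted.

\begin{proposition}\label{prop:partial}
Let $\Zz_2=\emptyset$ and $\Zz_1=\RR^n\setminus\{0\}$, with $\int(|z|^2+|z|^4)\,d\nu<\infty$ and $\int(e\cdot z)^+\,d\nu=\infty$ for every $e\ne0$. Suppose that
\[
\phi_t(z,x)=\Sigma_t(x)z,\qquad b_t(v,x)=b^0_t(x)+\Sigma_t(x)\beta(v),
\]
where $\beta:\UU\to\RR^n$ is bounded and continuous, and $\Sigma$ has any rank. Let $u$ be an $\FF$-predictable control with adjoint process $p$. Then $u$ is optimal among $\FF$-predictable controls if and only if
\[
\int\Big(\E\big[\Dd_{t,z}\xi-p_t\cdot\phi_t(z,X)\,\big|\,\Ff_{t-}\big]\Big)^-\nu(dz)
\]
is essentially bounded and $\E[\Ham_t(v)-\Ham_t(u_t)\,|\,\Ff_{t-}]\le0$ almost everywhere for each $v\in\UU$.
\end{proposition}

\begin{proof}
Let $u$ be optimal. If $\Gamma$ is $\FF$-predictable and $i=1$, the reset control is $\FF$-predictable, so \eqref{eq:reset} holds. We have $K^1(\phi)\ge p\cdot\phi-C\ell^2$. Let $\Gamma$ be the part of $\{z\in A\}$ on which the $\FF$-predictable projection of $p\cdot\phi-C\ell^2-\Dd\xi$ is positive. As before, $\Gamma$ is null, which gives the first condition. Step 4 of the same proof, with $\FF$-predictable $v$, gives the second.

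For the converse we repeat the proof of Proposition \ref{prop:bound} with an $\FF$-predictable competitor. Apply its Step 1 with $z$ in place of $\phi$, so that $\int\eta_t(z)z\,\nu(dz)=\beta(u_t)-\beta(v_t^*)$ with $\bar\eta$ as small as we wish. This implies \eqref{eq:eta}, so \eqref{eq:imitate} holds. The identity in Step 5 becomes
\begin{multline*}
\E_\Q\Big[\int_0^Tf_t(v_t^*,X)\,dt+g(X)\Big]-J(u)\\
=\E\int_0^TL_{t-}\Big(\Ham_t(v_t^*)-\Ham_t(u_t)-\int_A\eta_t(z)\big(\Dd_{t,z}\xi-p_t\cdot\phi_t(z,X)\big)\,\nu(dz)\Big)dt.
\end{multline*}
Now $L_-$, $\eta$ and $v^*$ are predictable for the filtration generated by $\FF$ and the independent measure $\Pi^3$. Conditioning on this filtration bounds the right side by a constant times $\bar\eta$.
\end{proof}

\section{Remarks on the conditions used}\label{sec:remarks}

In this section $\Zz_2=\emptyset$, $\sigma=0$, $x_0=0$, $\Zz_1=\RR^d\setminus\{0\}$ and $\phi=z$. Thus $X=\int b\,dt+N$, where $N$ is a pure jump L\'evy martingale with finite fourth moment. In both constructions below, $\UU=\{0,1\}$, $g=0$, $f\le0$ and $f_t(0,x)=0$. So the optimal value is $0$. The drift does not depend on $x$, so $G^I=I$.

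We first show that (M1) is needed, even for $d=1$.

\begin{example}
Let $T=1$, and let $N$ be the normal inverse Gaussian process with $\E e^{i\theta N_t}=\exp(t-t\sqrt{1+\theta^2})$. It satisfies (R). Put $t_k=1-2^{-k}$ and $\Delta_k=(t_k,t_k+2^{-k-2}]$ for $k\ge k_0$, where $k_0\ge8$ is large. For $t\in\Delta_k$ let
\[
b_t(v,x)=v,\qquad f_t(v,x)=-v\,16^{-k}\big(1-\cos(4^kx_{t_k})\big),
\]
and let $b=f=0$ at all other times. Assumption \ref{ass:coef} holds.

Define $u$ recursively by $u=\ind_{E_k}$ on $\Delta_k$, and $u=0$ elsewhere, where
\[
E_k=\big\{\sin(4^iX_{t_i})<0\text{ for }k_0\le i\le k\big\}.
\]
Then $J(u)<0$. For $t\in\Delta_k$, the adjoint process is
\[
p_t=\frac14\sum_{i>k}8^{-i}\,\E_t\big[-\sin(4^iX_{t_i})\ind_{E_i}\big],
\]
and all terms are nonnegative. Outside $E_k$ we have $p_t=0$, so $v=0$ maximizes $\Ham_t$.

On $E_k$, the drift up to time $t_{k+1}$ is known at time $t$. Since $t_{k+1}-t\ge2^{-k-2}$, the $n$th Fourier coefficient of the law of $4^{k+1}(N_{t_{k+1}}-N_t)$ modulo $2\pi$ is at most $\exp(1-|n|2^k)$. So this law is close to uniform, and the conditional expectation in the term $i=k+1$ is at least $1/4$. Hence $p_t\ge8^{-k}/128\ge2\cdot16^{-k}$, and $v=1$ maximizes $\Ham_t$. Thus $u$ satisfies (M3) but is not optimal.
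\end{example}

Next we show that infinite variation is needed.

\begin{proposition}\label{prop:fv}
Suppose that $m=\int|e\cdot z|\,\nu(dz)<\infty$ for some unit vector $e$. Then there are a Markovian problem satisfying Assumption \ref{ass:coef} and a control which satisfies \eqref{eq:intro1} and \eqref{eq:intro2} with its adjoint process, but is not optimal.
\end{proposition}

\begin{proof}
Let $S_t=\sum_{s\le t}e\cdot\Delta N_s$ and $V_t=\sum_{s\le t}|e\cdot\Delta N_s|$. Fix $a\ge\max(32m,8/(3T))$. Since $V_s/s$ is a reversed martingale with mean $m$, the event
\[
E_t=\{V_{t+s}-V_t\le as/8\text{ for all }s\le T-t\}
\]
has probability at least $3/4$. It is independent of $\Gg_t$.

Let $\chi\ge0$ be a smooth, bounded, nonincreasing function with bounded derivatives, which is convex on $[0,\infty)$, positive on $(-\infty,1)$ and zero on $[1,\infty)$. Put
\[
b_t(v,x)=\Big(av+\int e\cdot z\,\nu(dz)\Big)e,\qquad f_t(v,x)=-v\,\chi(e\cdot x_{t-}-at/2).
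\]
Let $\tau=\inf\{t:V_t>at/8\}\wedge T$ and $u=\ind_{[0,\tau]}$. With $y_t=at/2+S_t$ we have
\[
\xi=-\int_0^\tau\chi(y_s)\,ds,\qquad p_t=e\ \E_t\int_t^T\ind_{\{s\le\tau\}}|\chi'(y_s)|\,ds.
\]
Since $\tau=T$ on $E_0$, we have $J(u)<0$.

On $\{t>\tau\}$ we have $p_t=0$, and $v=0$ maximizes $\Ham_t$. On $\{t\le\tau\}$ we have $y_t\ge3at/8$ almost surely. If $E_t$ occurs as well, then $\tau=T$ and $y_t\le y_{t+s}\le y_t+5as/8$. As $|\chi'|$ is nonincreasing on $[0,\infty)$,
\[
a\,e\cdot p_t\ge\frac{3a}4\int_0^{T-t}|\chi'(y_t+5as/8)|\,ds=\frac65\,\chi(y_t).
\]
The equality uses $y_t+5a(T-t)/8\ge3aT/8\ge1$. So $v=1$ maximizes $\Ham_t$, and \eqref{eq:intro1} holds.

Adding a point can only increase $V$, so $\tau^{[t,z]}\le\tau$. Since $\chi\ge0$,
\[
\xi^{[t,z]}\ge-\int_0^\tau\chi\big(y_s+e\cdot z\,\ind_{\{s\ge t\}}\big)\,ds\ge\xi+e\cdot z\int_t^T\ind_{\{s\le\tau\}}|\chi'(y_s)|\,ds-C|z|^2.
\]
By \eqref{eq:clark}, this gives \eqref{eq:intro2}.
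\end{proof}

\begin{corollary}
Let $N$ be symmetric. Conditions \eqref{eq:intro1}--\eqref{eq:intro2} characterize the optimal controls of every problem with $X=\int b\,dt+N$ that satisfies Assumption \ref{ass:coef} if and only if $e\cdot N$ has infinite variation for every $e\ne0$.
\end{corollary}

\begin{proof}
The process $e\cdot N$ has infinite variation exactly when $\int|e\cdot z|\,d\nu=\infty$, and by symmetry this integral equals $2\int(e\cdot z)^+\,d\nu$. Apply Remark \ref{rem:levy} and Theorem \ref{thm:main} in one direction, and Proposition \ref{prop:fv} in the other.
\end{proof}

\section{Application to default risk}\label{sec:default}

We consider a variant of the portfolio problem in \cite[Section 6]{S}. It differs in three ways. The utility need not be concave, a defaulted asset is replaced by a new one of the same class, and the investor bears a background risk that cannot be traded.

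There are $n$ classes of assets. Their default intensities $\lambda^{(k)}\in[0,c]$ and their bounded excess returns $\rho^{(k)}$ are arbitrary $(\Ee_t)$-predictable processes. Let $\Zz_2=\{1,\dots,n\}\times[0,c]$, with counting measure times Lebesgue measure. The defaults are counted by the doubly stochastic Poisson processes
\[
H^{(k)}_t=\pi\big\{(s,(k,a)):\ s\le t,\ a\le\lambda^{(k)}_s\big\}.
\]
The background risk $N$ is a pure jump L\'evy martingale with finite fourth moment. We assume that its L\'evy measure on $\Zz_1=\RR\setminus\{0\}$ has full support and that $\int z^+\,d\nu=\int z^-\,d\nu=\infty$. A centered normal inverse Gaussian process is an example.

The amount $u^{(k)}$ invested in class $k$ lies in a bounded set $\UU_k\subset\RR$, which may be discrete. The wealth is
\[
X_t=x_0+\sum_{k=1}^n\int_0^tu_s^{(k)}\Big(\big(\rho_s^{(k)}+\lambda_s^{(k)}\big)\,ds-dH_s^{(k)}\Big)+N_t .
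\]
The investor maximizes $\E[U(X_T)]$, where $U$ is bounded and has a bounded Lipschitz derivative. For example, $U$ may be S-shaped, or a smoothed indicator of reaching a target.

\begin{corollary}
Put $p_t=\E_t[U'(X_T)]$. A portfolio $u$ is optimal if and only if there are a constant $B$ and a predictable field $K_t(y)$, $B$-Lipschitz in $y$, such that the following hold almost everywhere.
\begin{enumerate}
\item[(i)] For $z\in\Zz_1$ and $(k,a)\in\Zz_2$,
\[
\Dd_{t,z}U(X_T)=K_t(z),\qquad\Dd_{t,(k,a)}U(X_T)=K_t\big(-u_t^{(k)}\ind_{\{a\le\lambda_t^{(k)}\}}\big).
\]
\item[(ii)] $K_t(y)\ge p_ty-By^2$ for all $y$.
\item[(iii)] For each $k$, the amount $u_t^{(k)}$ maximizes
\[
v\longmapsto v\big(\rho_t^{(k)}+\lambda_t^{(k)}\big)p_t+\lambda_t^{(k)}K_t(-v),\qquad v\in\UU_k.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Assumption \ref{ass:coef} holds, and Assumption \ref{ass:noise} follows from Remark \ref{rem:levy}. The coefficients of the wealth equation do not depend on the state, so $p$ is the adjoint process. Condition (i) is (M2), condition (iii) is (M3), and (i) and (ii) imply (M1). Condition (ii) is necessary by \eqref{eq:lower}. The claim now follows from Theorem \ref{thm:main}.
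\end{proof}

The number $K_t(-v)$ is the change in expected utility caused by a loss of size $v$. By (i), it can be read off from the response of the realized utility to the background risk, also for losses that no default would cause under $u$. In this way a test along one strategy compares it with all others.

\end{document}
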